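\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\W}{\mathbf{W}}
\newcommand{\Df}{\mathsf{D}}
\newcommand{\Rf}{\mathsf{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{A Short Proof of the Bounds for\\ Asymmetric Leaky Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asymmetric leaky private information retrieval (AL-PIR), a user downloads one of $K\geq2$ long messages from $N\geq2$ replicated, non-colluding databases. A finite budget $\epsilon$ limits what each database learns about the request, and a budget $\delta$ limits what the user learns about the other messages. Samy, Attia, Tandon, and Lazos bounded the optimal download cost and the optimal amount of common randomness from above and below. They also showed that their two download bounds are within a factor $\frac{N-e^{-\epsilon}}{N-1}$ of each other.

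We give a short, self-contained proof of all these bounds. The upper bounds follow from one answer formula with independently drawn query coordinates. Both lower bounds follow from an estimate of a single conditional entropy, with no symmetry assumption on the scheme. As a by-product, we determine the optimal download cost exactly when $e^{\epsilon}\leq N$, or when $\delta$ is at least an explicit threshold. In particular, without the database privacy constraint, the scheme of Zhao, Huang, Tian, and Sprintson is optimal among all schemes.
\end{abstract}

\section{Introduction}

The records that a person requests from an online service can be as sensitive as the records themselves. Private information retrieval (PIR), introduced by Chor \emph{et al.} \cite{chor}, hides the request by spreading it over several databases (DBs) that do not communicate. For long messages, the relevant measure of efficiency is the download cost, that is, the number of downloaded bits per desired bit.

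\textbf{Background on Perfectly Private Retrieval:}
For $N$ replicated DBs and $K$ messages, Sun and Jafar \cite{sj} showed that the optimal download cost is $1+\frac1N+\dots+\frac1{N^{K-1}}$. Their converse conditions on the messages one at a time. Tian, Sun, and Chen \cite{tsc} attained this cost with a code (the TSC code) that cuts each message into only $N-1$ sub-packets. Symmetric PIR \cite{gikm} also hides the undesired messages from the user. Its optimal cost is $\frac N{N-1}$, and the DBs must share a random key \cite{spir}.

\textbf{Earlier Work on Leaky Retrieval:}
Toledo \emph{et al.} \cite{toledo} and Samy \emph{et al.} \cite{lpir} weakened user privacy to a bound $e^\epsilon$ on likelihood ratios. Guo \emph{et al.} \cite{guo} kept $\epsilon=0$, allowed bounded leakage to the user, and found the exact tradeoff. The AL-PIR model of Samy, Attia, Tandon, and Lazos \cite{alpir} allows both kinds of leakage. Their main result is a pair of upper and lower bounds \cite[Theorems 1 and 2]{alpir}, which we reprove here.

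Without DB privacy, Zhao \emph{et al.} \cite{zhao} later improved the upper bound by solving a linear program over the query distributions of the TSC code. The likelihood-ratio constraint has since been studied with side information \cite{hb} and with graph-based storage \cite{sk}. We know of no proof of the bounds for general $(\epsilon,\delta)$ other than the original one.

\textbf{Summary of contributions--}
Throughout, $N,K\geq2$, $0\leq\epsilon<\infty$, and $\delta\geq0$. The proofs use only elementary properties of entropy and invoke no result of the papers above.

\begin{itemize}
\item We prove the upper bounds by checking one answer formula. The code is that of \cite{tsc}, the partial masking is that of \cite{alpir}, and the query distribution is that of \cite{zhao}. We write the distribution as a product and the mask as a zero-padded key. User privacy is then a cancellation of factors (as in \cite{sk} for graphs), and the leakage is read from a single word. This removes the two-part messages and the three lemmas on path probabilities in \cite{alpir}, and no linear program is needed.

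\item We prove both lower bounds at once. The one-step inequality is that of \cite{sj}, in the leaky form of \cite{lpir,alpir}, and we derive it in full. The simplification lies in how the recursion is closed. We number the messages so that the one whose answers have the largest entropy comes last, and we solve for the \emph{last} term of the recursion. That term controls both the download cost and the key size. This replaces the appeal to symmetry, the case analysis, and the separate key-size derivation in \cite{alpir}. At $\epsilon=0$, it also avoids the device of \cite{guo}, where the recursion is run in two orders and the results are added.

\item We write the upper and lower bounds as values of the same function. The multiplicative gap between them then follows from monotonicity.

\item By applying user privacy to a mutual information instead of an entropy, we find the exact download cost when $\delta$ is above a threshold or $\epsilon$ is below one (Theorem~\ref{thm:exact}). To our knowledge, this converse is new for $\epsilon>0$. The other proofs do not depend on it.
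\end{itemize}

\section{System Model: Asymmetric Leaky PIR}

We use the model of \cite{alpir}. Each of $N$ DBs stores the independent messages $\W=(W_1,\dots,W_K)$, each uniform on $\{0,1\}^L$. We write $[1:K]=\{1,\dots,K\}$, $\W_\Omega=(W_j)_{j\in\Omega}$, and $\bar k=[1:K]\setminus\{k\}$. The DBs share a key $S$ that the user does not know.

To retrieve $W_k$, the user draws queries $Q^{(k)}=(Q^{(k)}_1,\dots,Q^{(k)}_N)$. The variables $Q^{(k)}$, $\W$, and $S$ are discrete and mutually independent. DB$_n$ returns
\[
A^{(k)}_n=a_n(Q^{(k)}_n,\W,S),
\]
where the function $a_n$ does not depend on $k$. We write $A^{(k)}=(A^{(k)}_1,\dots,A^{(k)}_N)$. A scheme must meet three constraints for every $k$.

\medskip
\textbf{Correctness:} As $L\to\infty$,
\begin{equation}\label{eq:corr}
H(W_k\mid Q^{(k)},A^{(k)})=o(L).
\end{equation}

\textbf{$\delta$-DB privacy:}
\begin{equation}\label{eq:db}
I(\W_{\bar k};Q^{(k)},A^{(k)})\leq\delta L.
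\end{equation}

\textbf{$\epsilon$-user privacy:} For all $n$, $\Omega$, $q$, and $\gamma$, changing $k$ changes $\Pr\{Q_n^{(k)}=q,A_n^{(k)}=\gamma\mid\W_\Omega\}$ by a factor of at most $e^\epsilon$. This probability equals $\Pr\{Q_n^{(k)}=q\}\Pr\{a_n(q,\W,S)=\gamma\mid\W_\Omega\}$, whose second factor does not involve $k$. The constraint is therefore equivalent to
\begin{equation}\label{eq:user}
\Pr\{Q_n^{(j)}=q\}\leq e^\epsilon\Pr\{Q_n^{(k)}=q\}\qquad\text{for all }n,q,j,k.
\end{equation}

\textbf{Download cost and common randomness:} A pair $(D,\alpha)\in[0,\infty]^2$ is \emph{achievable} if there is a sequence of such schemes, with $L\to\infty$, for which
\[
\max_k\sum_{n=1}^NH(A_n^{(k)})\leq DL+o(L),\qquad H(S)\leq\alpha L+o(L).
\]
The infima of $D$ and of $\alpha$ over all achievable pairs are denoted by $D^*(\epsilon,\delta)$ and $\alpha^*(\epsilon,\delta)$.

\section{Main Results and Discussion}

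All of the bounds have the same form. For $b>1$ and $0<p<1$, let
\begin{equation}\label{eq:form}
\begin{gathered}
m(b,p)=\min\Big\{\frac1{b-1},\ \frac\delta{1-p}\Big\},\\
\Df(b,p)=\frac b{b-1}-p\,m(b,p),\qquad
\Rf(b,p)=\frac1{b-1}-m(b,p).
\end{gathered}
\end{equation}
Since $m$ is non-decreasing in $p$, both $\Df$ and $\Rf$ are non-increasing in $p$. We also set
\[
M=Ne^\epsilon,\qquad \lambda=1+(N-1)e^{-\epsilon},
\]
\[
p_1=\frac{e^\epsilon}{e^\epsilon+N^{K-1}-1},\qquad p_2=M^{1-K},\qquad p_3=\lambda^{1-K}.
\]
The next three statements are Theorem 1, Theorem 2, and Corollary 1 of \cite{alpir}. The expanded expressions, which are the ones used there, come from writing $m(b,p)=\min\{\delta,\frac{1-p}{b-1}\}/(1-p)$.

\begin{theorem}\label{thm:ub}
Let $N,K\geq2$, $0\leq\epsilon<\infty$, $\delta\geq0$, and $\delta_1=\frac{1-p_1}{N-1}$. The pair $(D^{\mathrm{UB}},\alpha_1)$ is achievable, where
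\begin{align*}
D^{\mathrm{UB}}&=\Df(N,p_1)=1+\frac1{N-1}-\frac{e^\epsilon}{N^{K-1}-1}\min\{\delta,\delta_1\},\\
\alpha_1&=\Rf(N,p_1)=\frac1{N-1}-\frac{e^\epsilon+N^{K-1}-1}{N^{K-1}-1}\min\{\delta,\delta_1\}.
\end{align*}
In particular, $D^*(\epsilon,\delta)\leq D^{\mathrm{UB}}$ and $\alpha^*(\epsilon,\delta)\leq\alpha_1$.
\end{theorem}

\begin{theorem}\label{thm:lb}
Let $N,K\geq2$, $0\leq\epsilon<\infty$, $\delta\geq0$, and $\delta_2=\frac{1-p_2}{M-1}$. Then $D^*(\epsilon,\delta)\geq D^{\mathrm{LB}}$ and $\alpha^*(\epsilon,\delta)\geq\alpha_2$, where
\begin{align*}
D^{\mathrm{LB}}&=\Df(M,p_2)=1+\frac1{Ne^\epsilon-1}-\frac{1}{(Ne^\epsilon)^{K-1}-1}\min\{\delta,\delta_2\},\\
\alpha_2&=\Rf(M,p_2)=\frac1{Ne^\epsilon-1}-\frac{(Ne^\epsilon)^{K-1}}{(Ne^\epsilon)^{K-1}-1}\min\{\delta,\delta_2\}.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:gap}
Under the same assumptions, $D^{\mathrm{UB}}/D^{\mathrm{LB}}\leq\frac{N-e^{-\epsilon}}{N-1}$.
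\end{corollary}

Sections~\ref{sec:ub} and~\ref{sec:lb} prove the two theorems, and Appendix~\ref{app:gap} proves the corollary. The scheme of Section~\ref{sec:ub} actually achieves the download cost $\Df(N,p_3)\leq D^{\mathrm{UB}}$. Appendix~\ref{app:exact} shows that this cost is optimal in two regimes.

\begin{theorem}\label{thm:exact}
Let $N,K\geq2$, $0\leq\epsilon<\infty$, and $\delta\geq0$. If $\delta\geq\frac{1-p_3}{N-1}$, or if $e^\epsilon\leq N\lambda^{K-2}$, then
\[
D^*(\epsilon,\delta)=\Df(N,p_3).
\]
\end{theorem}

\begin{remark}[\textbf{Relation to earlier results}]
At $\epsilon=0$, we have $M=N$ and $p_1=p_2$. Theorems~\ref{thm:ub} and~\ref{thm:lb} then match and give the tradeoff of \cite{guo}, whose endpoints are the results of \cite{sj} and \cite{spir}.

For $\delta\geq K-1$, constraint \eqref{eq:db} is vacuous, and Theorem~\ref{thm:exact} gives
\[
D^*=1+\frac{1-\big(1+(N-1)e^{-\epsilon}\big)^{1-K}}{N-1}.
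\]
This cost was achieved in \cite{zhao}, where it was proved optimal among query distributions for the TSC code.

The second condition of Theorem~\ref{thm:exact} holds whenever $e^\epsilon\leq N$. For fixed $N$ and $\epsilon$, it also holds for all sufficiently large $K$.
\end{remark}

\section{Proof of Theorem \ref{thm:ub}: Upper Bound on $D^*(\epsilon,\delta)$}\label{sec:ub}

\subsection{Example with $N=K=2$, $e^\epsilon=3/2$, and $\delta=4/15$}

We first recast an example of \cite{alpir}. Let $L=3$, and let $S$ be one random bit followed by two zeros. To retrieve $W_1$, the user requests the pair $\{S,\,S\oplus W_1\}$ with probability $3/5$ and the pair $\{S\oplus W_2,\,S\oplus W_1\oplus W_2\}$ otherwise. The two requests go to the two DBs in random order. The retrieval of $W_2$ is analogous.

At either DB, every request has probability $0.3$ or $0.2$, so all likelihood ratios are at most $3/2$. The first pair saves two downloaded bits, and the second pair exposes two bits of $W_2$. The average download is thus $6-\frac35\cdot2=4.8$ bits, and the leakage is $\frac25\cdot2=\delta L$ bits. The general scheme works the same way: each zero in the key saves a bit with some probability $p$ and leaks a bit with probability $1-p$.

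\subsection{General construction}

Let $L=(N-1)\ell$ and $u=\lfloor m(N,p_3)L\rfloor$, so that $u\leq\ell$. Cut each $W_j$ into $\ell$-bit words $W_{j,1},\dots,W_{j,N-1}$, and let $W_{j,0}$ be the zero word. The key $S$ consists of $\ell-u$ uniform bits followed by $u$ zeros. A query is a vector $q\in\mathbb Z_N^K$, and every DB answers it with
\begin{equation}\label{eq:answer}
S\oplus W_{1,q_1}\oplus\dots\oplus W_{K,q_K}.
\end{equation}
For $q=0$, the $u$ trailing zeros are not transmitted.

To retrieve $W_k$, the user draws $X\in\mathbb Z_N^K$ with independent coordinates. The coordinate $X_k$ is uniform, and every other coordinate has the law
\[
\mu(0)=1/\lambda,\qquad\mu(i)=e^{-\epsilon}/\lambda\quad(i\neq0).
\]
The query $Q_n^{(k)}$ is $X$ with $n$ added to its $k$th coordinate modulo $N$. Hence
\begin{equation}\label{eq:Z}
A_n^{(k)}=Z\oplus W_{k,X_k+n},\qquad\text{where}\quad Z=S\oplus\bigoplus_{j\neq k}W_{j,X_j}.
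\end{equation}
The event $\mathcal E=\{X_j=0\text{ for all }j\neq k\}$ has probability $p_3$, and $Z=S$ on $\mathcal E$.

\medskip
\textbf{Analysis of correctness:} As $n$ varies, $X_k+n$ runs through $\mathbb Z_N$. One answer is therefore $Z$, and adding it to the other answers gives $W_k$.

\medskip
\textbf{Proof of $\epsilon$-user privacy:} We have $\Pr\{Q_n^{(k)}=q\}=\frac1N\prod_{i\neq k}\mu(q_i)$, so
\[
\frac{\Pr\{Q_n^{(j)}=q\}}{\Pr\{Q_n^{(k)}=q\}}=\frac{\mu(q_k)}{\mu(q_j)}\leq e^\epsilon.
\]

\textbf{Analysis of $\delta$-DB privacy:} By \eqref{eq:Z}, the user sees a function of $(X,Z,W_k)$. Also, $W_k$ is independent of $(X,Z,\W_{\bar k})$, and $X$ is independent of $\W_{\bar k}$. The leakage is thus at most
\[
I(\W_{\bar k};Z\mid X)=H(Z\mid X)-H(S)\leq(\ell-p_3u)-(\ell-u)=(1-p_3)u\leq\delta L.
\]

\textbf{Analysis of download cost and key size:} On $\mathcal E$, one DB receives the zero query. The expected download is therefore $N\ell-p_3u=\Df(N,p_3)L+O(1)$ bits. The sum $\sum_nH(A_n^{(k)})$ exceeds this by at most $\sum_nH(Q_n^{(k)})\leq NK\log_2N=O(1)$. The key has $\ell-u=\lceil\Rf(N,p_3)L\rceil$ random bits. So the pair $(\Df(N,p_3),\Rf(N,p_3))$ is achievable.

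Finally, $\lambda=(1-e^{-\epsilon})\cdot1+e^{-\epsilon}N$, so the convexity of $x\mapsto x^{K-1}$ gives
\[
1/p_3=\lambda^{K-1}\leq1-e^{-\epsilon}+e^{-\epsilon}N^{K-1}=1/p_1.
\]
Since $\Df$ and $\Rf$ are non-increasing in $p$, Theorem~\ref{thm:ub} follows.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lb}: Lower Bounds on $D^*(\epsilon,\delta)$ and $\alpha^*(\epsilon,\delta)$}\label{sec:lb}

Consider schemes that achieve a pair $(D,\alpha)$, and define
\[
J_k(\Omega)=\frac1LH(A^{(k)}\mid Q^{(k)},\W_\Omega),\qquad
G_k(\Omega)=\frac1L\sum_{n=1}^NH(A_n^{(k)}\mid Q^{(k)},\W_\Omega).
\]
A joint entropy lies between the largest of the individual entropies and their sum. Hence
\begin{equation}\label{eq:sand}
J_k(\Omega)\leq G_k(\Omega)\leq NJ_k(\Omega).
\end{equation}
Below we combine a fixed number of linear inequalities, with coefficients that do not depend on $L$. We therefore omit additive $o(1)$ terms. With this convention, $G_k(\emptyset)\leq D$.

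\begin{lemma}\label{lem}
For all $j,k\in[1:K]$ and $\Omega\subseteq[1:K]$,
\begin{gather}
J_j(\Omega)\leq MJ_k(\Omega),\label{eq:a}\\
J_k(\Omega)=1+J_k(\Omega\cup\{k\})\quad\text{if }k\notin\Omega,\label{eq:b}\\
J_k(\emptyset)-\delta\leq J_k(\bar k)\leq1+\alpha.\label{eq:c}
\end{gather}
\end{lemma}

\begin{proof}
Let $h_n(q,\Omega)=\frac1LH(a_n(q,\W,S)\mid\W_\Omega)$. The queries are independent of $(\W,S)$, so
\begin{equation}\label{eq:exp}
G_k(\Omega)=\sum_{n=1}^N\E\,h_n(Q_n^{(k)},\Omega).
\end{equation}
Since $h_n\geq0$, user privacy \eqref{eq:user} gives $G_j(\Omega)\leq e^\epsilon G_k(\Omega)$. Together with \eqref{eq:sand}, this proves \eqref{eq:a}.

For $k\notin\Omega$, we have $J_k(\Omega)-J_k(\Omega\cup\{k\})=\frac1LI(W_k;A^{(k)}\mid Q^{(k)},\W_\Omega)$. This equals $1$ by independence and correctness \eqref{eq:corr}, which proves \eqref{eq:b}.

Likewise, $J_k(\emptyset)-J_k(\bar k)=\frac1LI(\W_{\bar k};A^{(k)}\mid Q^{(k)})\leq\delta$ by \eqref{eq:db}. Given $Q^{(k)}$ and $\W_{\bar k}$, the answers are a function of $(W_k,S)$, so $J_k(\bar k)\leq1+\alpha$. This proves \eqref{eq:c}.
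\end{proof}

Number the messages so that $J_K(\emptyset)=\max_kJ_k(\emptyset)$, and put
\[
z_k=\frac M{M-1}-J_k([1:k-1]),\qquad k\in[1:K].
\]
For $k<K$, relations \eqref{eq:b} and \eqref{eq:a} give $J_k([1:k-1])\geq1+\frac1MJ_{k+1}([1:k])$, that is, $z_k\leq z_{k+1}/M$. Hence
\begin{equation}\label{eq:contract}
z_1\leq p_2z_K.
\end{equation}
We now bound $z_K$. By \eqref{eq:b}, $J_K(\bar K)\geq1$, so $z_K\leq\frac1{M-1}$. By \eqref{eq:c} and the numbering, $J_K(\bar K)\geq J_1(\emptyset)-\delta$, so $z_K\leq z_1+\delta\leq p_2z_K+\delta$. These two estimates say that
\begin{equation}\label{eq:key}
z_K\leq m(M,p_2).
\end{equation}
Both lower bounds follow:
\begin{align*}
D&\geq J_1(\emptyset)=\frac M{M-1}-z_1\overset{(a)}{\geq}\Df(M,p_2),\\
\alpha&\overset{(b)}{\geq}J_K(\bar K)-1=\frac1{M-1}-z_K\overset{(c)}{\geq}\Rf(M,p_2).
\end{align*}
Here $(a)$ uses \eqref{eq:contract} and \eqref{eq:key}, $(b)$ uses \eqref{eq:c}, and $(c)$ uses \eqref{eq:key}. This proves Theorem~\ref{thm:lb}.\hfill$\blacksquare$

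\begin{remark}
Any message other than the last one may be numbered first, and $J_K(\emptyset)\geq J_1(\emptyset)$. The bound $D^{\mathrm{LB}}$ therefore holds for the download of every individual message. In particular, Theorem~\ref{thm:lb} remains true if the cost is averaged over $k$ instead of maximized.
\end{remark}

\section{Conclusions}

For $N,K\geq2$ and finite $\epsilon$, we derived the AL-PIR bounds of \cite{alpir} from the answer formula \eqref{eq:answer} and the entropy estimate \eqref{eq:key}. A variant of the converse gives the exact download cost when $\delta\geq\frac{1-p_3}{N-1}$ or $e^\epsilon\leq N\lambda^{K-2}$, which includes leaky PIR without DB privacy. We have not determined the optimal download cost outside these two regimes, nor the optimal key size for general $(\epsilon,\delta)$.

\appendix

\section{Proof of Corollary \ref{cor:gap}}\label{app:gap}

By \eqref{eq:form},
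\[
\Df(b,b^{1-K})=\frac b{b-1}\,c(b),\qquad\text{where}\quad c(b)=1-\min\Big\{\frac1{b^K},\ \frac\delta{b+b^2+\dots+b^{K-1}}\Big\}.
\]
The function $c$ is positive and non-decreasing for $b>1$. Since $p_1\geq N^{1-K}$ and $N\leq M$,
\[
D^{\mathrm{UB}}\leq\Df(N,N^{1-K})\leq\frac N{N-1}\,c(M)=\frac N{N-1}\cdot\frac{M-1}M\,D^{\mathrm{LB}}=\frac{N-e^{-\epsilon}}{N-1}\,D^{\mathrm{LB}}.
\]
This proves the corollary.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Section~\ref{sec:ub} shows that $D^*\leq\Df(N,p_3)$. For the converse, we keep the notation and the $o(1)$ convention of Section~\ref{sec:lb}, and we may assume that $D<\infty$.

Let $j$ and $k$ be distinct indices outside $\Omega$. The function $q\mapsto h_n(q,\Omega)-h_n(q,\Omega\cup\{k\})$ is a normalized mutual information, so it is non-negative. Therefore,
\begin{equation}\label{eq:inc}
\begin{aligned}
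e^\epsilon\big[G_j(\Omega)-G_j(\Omega\cup\{k\})\big]
&\overset{(a)}{\geq}G_k(\Omega)-G_k(\Omega\cup\{k\})\\
&\overset{(b)}{\geq}G_k(\Omega)-N\big(J_k(\Omega)-1\big),
\end{aligned}
\end{equation}
where $(a)$ uses \eqref{eq:user} and \eqref{eq:exp}, and $(b)$ uses \eqref{eq:sand} and \eqref{eq:b}.

For $0\leq t\leq K-1$, let $g_t$ and $v_t$ be the averages of $G_k(\Omega)$ and $J_k(\Omega)$ over all pairs $(\Omega,k)$ with $|\Omega|=t$ and $k\notin\Omega$. Put
\[
y_t=\frac N{N-1}-g_t,\qquad s_t=g_t-v_t\geq0.
\]
For $t\leq K-2$, averaging \eqref{eq:inc} over all triples $(\Omega,j,k)$ with $|\Omega|=t$ gives $e^\epsilon(g_t-g_{t+1})\geq g_t-N(v_t-1)$. Equivalently,
\[
y_{t+1}\geq\lambda y_t+Ne^{-\epsilon}s_t.
\]
We iterate this inequality and discard $s_t$ for $t\geq1$. By \eqref{eq:b} and \eqref{eq:c}, we also have $g_{K-1}\geq v_{K-1}\geq\max\{1,v_0-\delta\}$. Hence
\begin{equation}\label{eq:last}
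\frac{y_0}{p_3}+Ne^{-\epsilon}\lambda^{K-2}s_0\ \leq\ y_{K-1}\ \leq\ \min\Big\{\frac1{N-1},\ y_0+s_0+\delta\Big\}.
\end{equation}
The first entry of the minimum always gives $y_0\leq\frac{p_3}{N-1}$. If $\delta\geq\frac{1-p_3}{N-1}$, this says that $y_0\leq p_3\,m(N,p_3)$.

If $e^\epsilon\leq N\lambda^{K-2}$, the coefficient of $s_0$ on the left of \eqref{eq:last} is at least $1$. The second entry then gives $y_0/p_3\leq y_0+\delta$, that is, $y_0\leq\frac{p_3\delta}{1-p_3}$. Combined with the first estimate, this again yields $y_0\leq p_3\,m(N,p_3)$.

In both cases, $D\geq g_0=\frac N{N-1}-y_0\geq\Df(N,p_3)$.\hfill$\blacksquare$

\end{document}
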